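\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\cH{{\mathcal H}}
\def\cL{{\mathcal L}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A direct proof of the limit theorem for the\\ incubation time density estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the kernel estimate of the incubation time density, based on the nonparametric maximum likelihood estimator (MLE), in the continuous model of \citet{G21}. We give a complete and elementary proof of the limit theorem of that paper. The proof needs no integral equation at the MLE and no entropy bounds.

It is shown that in this model, where exposure times can be arbitrarily short, the MLE converges uniformly at rate $\sqrt n$, up to logarithms. The limit theorem follows by integration by parts, and its limit variance at the scale $n^{2/7}$ turns out to be zero. We also obtain the nondegenerate normal limit, which appears at the scale $n^{5/14}$ and has an explicit variance.
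\end{abstract}

\section{Introduction}
\label{section:intro}
For the travelers from Wuhan studied by \citet{backer} one knows a period of exposure and the time of the first symptoms, but not the moment of infection. \citet{G21} describes such data as follows. The exposure period is $[0,E]$, and the infection time $V$ is uniform on it. The incubation time $W$ is independent of $(E,V)$ and has distribution function $G_0$. One observes $n$ independent copies of $(E,S)$, where $S=V+W$.

Put $L=S-E$. An observation tells us that $W$ lies in the interval $I=(L,S]$, and a nonparametric maximum likelihood estimator (MLE) $\hat G_n$ is any maximizer of
\begin{align*}
\ell(G)=\sum_{i=1}^n\log\{G(S_i)-G(L_i)\}
\end{align*}
over the distributions on $[0,\infty)$. The density of $W$ is estimated by
\begin{align*}
\tilde g_{n,h}(t)=\int K_h(t-y)\,d\hat G_n(y),\qquad K_h(u)=h^{-1}K(u/h).
\end{align*}
Theorem 1 of \citet{G21} gives the limit distribution of this estimate when $E$ is uniform on an interval $[0,M]$. We distinguish three ways of proving a result of this kind.

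\begin{enumerate}
\item One solves an integral equation for the score function at the random, discrete distribution $\hat G_n$, and shows that the solution may be replaced by the solution at $G_0$. This is the sketch in \citet{G21}, where the replacement is left unproved. \citet{G24} develops the method for the MLE and its smoothed version when $E$ stays away from zero, which excludes the present model. \citet{GG99} use it for smooth functionals in interval censoring, case 2, with arbitrarily short observation intervals. We have not found a complete proof for the present model in the literature.

\item In some models the score function is explicit. This is so for current status data, see \citet{HW95}, and for a constant exposure time, see \citet{GJ25}. No explicit solution is known here.

\item One bounds $\hat G_n-G_0$ directly, using only explicit perturbations of the MLE. We follow this route. At a point where $|\hat G_n-G_0|$ is maximal, we average the difference with a Cauchy kernel. A score equation shows that this average hardly depends on the width of the kernel. For a narrow kernel the average is small, and for a wide kernel it controls the maximum. This gives a uniform bound which is strong enough to imply the theorem.
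\end{enumerate}

The ingredients of point 3 have a history. Perturbing the MLE by a function of the MLE itself is a familiar device for censored data, see \citet{HW95}. The resulting score equation has the form of the loop equation for log-gases. There the factorization (\ref{factor}) below is the standard way to control the particles on all scales, see \citet{J98} and \citet{BMP22}. Comparing with a translate of the true solution at a point of contact is borrowed from nonlocal elliptic equations, see \citet{CS09}. No result of these papers is used. We rely only on Bernstein's inequality, the Riesz representation theorem, Plancherel's theorem and Lindeberg's central limit theorem.

\section{Score equations for the nonparametric maximum likelihood estimator}
\label{section:score}
From now on $E$ is uniform on $[0,M]$, and $G_0$ has a density $g_0$ on $[0,M_1]$, where $M_1\le M$. Since all $L_i<M_1$, any mass of $\hat G_n$ beyond $M_1$ can be moved to $M_1$ without lowering the likelihood. This changes neither $\|\hat G_n-G_0\|_\infty$ nor, if $t+h<M_1$, the estimate $\tilde g_{n,h}(t)$. So we only consider distributions $G$ on $[0,M_1]$. We write $G(U)$ for the mass of a set $U$.

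Denote the divided difference of a function $\psi$ by
\begin{align*}
D_\psi(p,q)=\frac{\psi(q)-\psi(p)}{q-p},\qquad D_\psi(p,p)=\psi'(p).
\end{align*}
If $W$ has distribution $G$, the law $P_G$ of $(L,S)$ has density $M^{-1}D_G(l,s)$ on $0<s-l\le M$. We write $P_0=P_{G_0}$, and $\P_n$ for the empirical measure of the pairs $(L_i,S_i)$.

For every continuously differentiable $\psi$ with $\psi(0)=\psi(1)=0$ we have
\begin{align}
\label{score}
P_G\,D_\psi\bigl(G(L),G(S)\bigr)=0,\qquad \P_n\,D_\psi\bigl(\hat G_n(L),\hat G_n(S)\bigr)=0.
\end{align}
The first equation holds because $\int\{\psi(G(s))-\psi(G(s-e))\}\,ds=0$ for each $e$. For the second, note that $\hat G_n+z\psi(\hat G_n)$ is a distribution function for small $|z|$, and differentiate $\ell$ at $z=0$.

We can also move a little mass from a set $U$ with $\hat G_n(U)>0$ to a point $w\in[0,M_1]$. The one-sided derivative of $\ell$ then gives
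\begin{align}
\label{move}
\P_n\,\frac{1_{\{w\in I\}}-\hat G_n(I\cap U)/\hat G_n(U)}{\hat G_n(I)}\le0.
\end{align}
All our estimates for the MLE come from (\ref{score}) and (\ref{move}).

\section{The continuous model}
\label{section:model}
In \citet{G21}, $G_0$ is a Weibull distribution with shape parameter $a\approx3.035$, truncated to $[0,M_1]$, with $M_1=20$ and $M=30$. We allow any density
\begin{align}
\label{g0}
g_0(s)=s^{a-1}(M_1-s)^{a'-1}\gamma(s),\qquad 0\le s\le M_1,
\end{align}
where $a,a'\ge1$, and $\gamma$ is positive and Lipschitz on $[0,M_1]$ and twice continuously differentiable on $(0,M_1)$. The truncated Weibull density has $a'=1$. The kernel $K$ is symmetric and Lipschitz, with support $[-1,1]$, and $t\in(0,M_1)$ is fixed.

For a function $\phi$ vanishing outside $[0,M_1]$, and for $w\in(0,M_1)$, put
\begin{align*}
\theta_\phi(l,s)=\frac{\phi(s)-\phi(l)}{G_0(s)-G_0(l)},\qquad
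\cL\phi(w)=\frac1M\int_0^M\bigl\{\theta_\phi(w,w+e)-\theta_\phi(w-e,w)\bigr\}\,\frac{de}e.
\end{align*}
The score function of \citet{G21} is $\theta_{t,h}=\theta_\phi$, where $\phi$ solves
\begin{align}
\label{inteq}
\cL\phi(w)=K_h'(w-t),\qquad w\in(0,M_1).
\end{align}
(In that paper the contribution of $\theta_\phi(w-e,w)$ for $e>w$ is written separately, as $-\phi(w)\log(M/w)/\{MG_0(w)\}$.) Lemma \ref{lemma:inteq} in the Appendix shows that (\ref{inteq}) has a unique weak solution. It also shows that any pointwise solution in the class considered in that paper coincides with it.

The following is Theorem 1 of \citet{G21}, together with the value of $\sigma^2$.

\begin{theorem}
\label{th:main}
Let $h_n\sim cn^{-1/7}$, where $c>0$. Then the limit
\begin{align*}
\sigma^2=\lim_{n\to\infty}{\rm var}\left(n^{2/7}\int\theta_{t,h_n}\,d\P_n\right)
\end{align*}
exists, and
\begin{align*}
n^{2/7}\left\{\tilde g_{n,h_n}(t)-\int K_{h_n}(t-y)\,dG_0(y)\right\}\stackrel{{\cal D}}\longrightarrow N(0,\sigma^2).
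\end{align*}
Moreover, $\sigma^2=0$.
\end{theorem}

We derive it from a bound on the MLE itself.

\begin{theorem}
\label{th:sup}
There is a constant $C$ such that, with probability tending to one, every MLE satisfies
$\|\hat G_n-G_0\|_\infty\le n^{-1/2}(\log n)^C$.
\end{theorem}

Since $\sigma^2=0$, Theorem \ref{th:main} leaves open whether the estimate is approximately normal with variance $n^{-1}P_0\theta_{t,h_n}^2$, as the simulations in \citet{G21} suggest. The next theorem shows that it is, and proves the linear representation proposed there.

\begin{theorem}
\label{th:sharp}
Let $h_n\sim cn^{-1/7}$, and let $K$ have a Lipschitz second derivative on $\R$, as the triweight kernel does. Put $\hat K(\xi)=\int K(u)e^{-i\xi u}\,du$ and
\begin{align*}
\tau^2=\frac{Mg_0(t)}{2\pi^2}\int|\xi|\,|\hat K(\xi)|^2\,d\xi.
\end{align*}
Then $h_n^2P_0\theta_{t,h_n}^2\to\tau^2>0$, and
\begin{align*}
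\sqrt n\,h_n\int K_{h_n}(t-y)\,d\bigl(\hat G_n-G_0\bigr)(y)=\sqrt n\,h_n\int\theta_{t,h_n}\,d\P_n+o_p(1)\stackrel{{\cal D}}\longrightarrow N(0,\tau^2).
\end{align*}
\end{theorem}

The proofs are in the Appendix. The proof of Theorem \ref{th:main} ends with Section \ref{section:proof_main} and does not use Theorem \ref{th:sharp}.

\section{Concluding remarks}
\label{section:conclusion}
We obtained the limit theorem from a uniform bound on the MLE. The integral equation enters only at $G_0$, and only because $\sigma^2$ is defined through it.

For $h_n\sim cn^{-1/7}$ the random error of the density estimate is of order $n^{-5/14}$, whereas the bias is in general of order $n^{-2/7}$. The small random error is due to the short exposure periods, which locate the incubation time almost exactly. Our argument depends on them, and does not apply when $E$ is bounded away from zero or when the data are rounded to days.

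\section{Appendix}
\label{section:appendix}

\subsection{Preliminaries}
Put $\delta=n^{-1/2}\log n$, and let $n$ be large. The letter $C$ denotes nonrandom constants not depending on $n$, and $X\asymp Y$ means $Y/C\le X\le CY$. We write
\begin{align*}
X\lesssim Y\quad\text{or}\quad X=\tilde O(Y)\qquad\text{if}\qquad |X|\le(\log n)^CY.
\end{align*}

Let $r(s)=\min(s,M_1-s)$. By (\ref{g0}), $g_0$ is bounded, $g_0r\asymp\min(G_0,1-G_0)$ and $|g_0'|\le Cg_0/r$. Hence
\begin{align}
\label{slow}
g_0(s')/g_0(s)=\exp\{O(\eps)\}\qquad\text{if }|s'-s|\le\eps r(s),\quad\eps\le1/2.
\end{align}
Put $k=D_{G_0}$ and $\mu_s(dl)=k(l,s)1_{\{|s-l|\le M\}}\,dl$. The measure $\mu_s(dl)\,ds$ is symmetric in $(l,s)$, and equals $MP_0$ on $\{l<s\}$. For $q\ge\delta$,
\begin{align}
\label{mass}
\mu_s\{l:|G_0(l)-G_0(s)|\le q\}\le2\int_0^M\min(C,q/e)\,de\lesssim q.
\end{align}

With probability tending to one, all rectangles $Q$ (products of two intervals) satisfy
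\begin{align}
\label{rect}
|(\P_n-P_0)Q|\le C(\log n)^{-1/2}\bigl\{\delta\sqrt{P_0Q}+\delta^2\bigr\}.
\end{align}
To see this, apply Bernstein's inequality and a union bound to the $O(n^4)$ rectangles with corners on a grid of mesh $1/n$ covering the support of $P_0$. As $P_0$ has a bounded density, any other rectangle is approximated from inside and outside by such rectangles, with an error $O(1/n)$ in probability. We work on the event (\ref{rect}). On it $\P_nQ\le2P_0Q+\delta^2$, and $\P_nQ\asymp P_0Q$ if $P_0Q\ge\delta^2/C$.

\begin{lemma}
\label{lemma:dd}
Let $y>0$ and $\omega(p)=1/(|p|+y)$. If $\varphi$ is smooth and $|\varphi^{(j)}|\le\omega^{1+j}$ for $0\le j\le3$, then
\begin{align*}
|\partial_p^i\partial_q^jD_\varphi(p,q)|\le C\omega(p)^{1+i}\omega(q)^{1+j},\qquad i,j\in\{0,1\},
\end{align*}
with an absolute constant $C$.
\end{lemma}

\begin{proof}
We have
\begin{align}
\label{mixed}
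\partial_p\partial_qD_\varphi(p,q)=\int_0^1z(1-z)\varphi'''(p+z(q-p))\,dz=\frac{\varphi'(p)+\varphi'(q)-2D_\varphi(p,q)}{(q-p)^2}.
\end{align}
For $i=j=1$ we may assume $|p|\le|q|$. Use the first expression if $|q-p|\le(|q|+y)/2$, and the second otherwise. The other cases follow by integrating away from the origin to infinity, where $D_\varphi$ and its first derivatives vanish.
\end{proof}

\subsection{Proof of Theorem \ref{th:sup}}
Write $\hat G=\hat G_n$ and $m=\|\hat G-G_0\|_\infty$. An atom of $\hat G$ at one of the points $L_i,S_i$ can be moved slightly to the left, with no change in the likelihood and an arbitrarily small change in $m$. So we may assume that there are no such atoms, and then it does not matter which endpoint belongs to $I$. The reflection $s\mapsto M_1-s$ now preserves all our assumptions, with $a$ and $a'$ exchanged. We may therefore assume $m=\sup(\hat G-G_0)$.

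Let $\eps=(\log n)^{-\beta}$. None of the exponents hidden in $\lesssim$ will depend on $\beta$, and we take $\beta$ large compared with all of them. We assume $m\ge\eps^{-4}\delta$ and derive $m\lesssim\eps^{-3}\delta$, a contradiction.

By upper semicontinuity, $m=\hat G(x)-G_0(x)$ for some $x\in[0,M_1)$. Put
\begin{align*}
A=\hat G-\hat G(x),\qquad B=G_0-G_0(x),\qquad g=g_0(x),\qquad r=r(x),\qquad d=gr.
\end{align*}
Then $A\le B\le0$ to the left of $x$, and $0\le A\le B$ to the right of $x$. Moreover $B-A\le2m$ everywhere, and $B-A=m$ outside $[0,M_1]$.

\medskip\noindent
{\it Step 1: two crude bounds.} We show that
\begin{align}
\label{crude}
m\lesssim d,\qquad\text{and}\qquad|B|\lesssim|A|+\delta\ \text{ on }\R.
\end{align}
Let $0<\eta\le(M_1-x)/2$, and apply (\ref{move}) with $U=(x-\eta,x]$ and $w=x+\eta$. An observation in $Q_\eta=[x,x+\eta)\times[x+\eta,x+2\eta]$ contributes at least $1/A(x+2\eta)$. A contribution can only be negative if $I$ meets $U$ and $|S-x|<\eta$. It is then at least $-1/\hat G(I\cup U)$, because $\hat G(I\cap U)\hat G(I\cup U)\le\hat G(I)\hat G(U)$. Hence
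\begin{align}
\label{move2}
\P_nQ_\eta\le A(x+2\eta)\ \P_n\,\frac{1_{\{|S-x|<\eta\}}}{|A(\min(L,x-\eta))|}.
\end{align}

If $x>M_1/4$, then $m\le1-G_0(x)\le Cd$. If $x\le M_1/4$, take $\eta=x+\delta^{1/a}$. Then $P_0Q_\eta\asymp\eta^{a+1}\ge\delta^2$ and $A(x+2\eta)\le C\eta^a$. The denominator in (\ref{move2}) is $\hat G(x)\ge m$, and $\P_n\{S<2\eta\}\lesssim\eta^{a+1}$ by (\ref{mass}) and (\ref{rect}). So $m\lesssim\eta^a\le C(d+\delta)$. As $\delta\le\eps^4m$, we get $m\lesssim d$ in both cases. In particular, $\delta\le\eps^3d$.

Next let $\delta/g\le\eta\le r/4$. By (\ref{slow}), $P_0Q_\eta\asymp g\eta^2\ge\delta^2/C$, and the denominator in (\ref{move2}) is at least $(|B(L)|+g\eta)/C$ when $|S-x|<\eta$. By (\ref{mass}) and (\ref{rect}),
\begin{align*}
\P_n\{|S-x|<\eta,\ |B(L)|\le q\}\lesssim\eta q,\qquad q\ge g\eta.
\end{align*}
Summing over $O(\log n)$ dyadic values of $q$, we see that the last factor in (\ref{move2}) is $\tilde O(\eta)$. Thus $g\eta\lesssim A(x+2\eta)$. This gives the second bound in (\ref{crude}) on $[x,x+r/2]$, and also $d\lesssim A(x+r/2)$. To the right of $x+r/2$ we therefore have $B\le A+2m\lesssim A$. To the left of $x$ we have $|B|\le|A|$.

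\medskip\noindent
{\it Step 2: near $x$ the law of the observations is almost a product measure.} Put $\mu=\mu_x$ and $J=[x-\eps r,x+\eps r]$. All functions of $l$ or $s$ in the rest of this proof are constant on $(-\infty,0)$ and on $(M_1,\infty)$, so we regard each of these half-lines as a single point.

Let $s\in J$. For $l\in[0,M_1]$ we have $k(l,s)=\int_0^1g_0(zs+(1-z)l)\,dz$, and by concavity $r(zx+(1-z)l)\ge zr(x)$. So (\ref{slow}) gives $k(l,s)=(1+O(\eps))k(l,x)$. The half-lines have masses
\begin{align}
\label{half}
\mu_s(-\infty,0)=G_0(s)\log\frac Ms,\qquad\mu_s(M_1,\infty)=\{1-G_0(s)\}\log\frac M{M_1-s}.
\end{align}
These too vary by a factor $1+O(\eps)$ on $J$. For the first, use $G_0(s)=sk(0,s)$, $|\log(s/x)|\le2\eps r/x$ and $\log(M/x)\ge r/(2x)$; the second is symmetric. Since also $\mu(ds)=(1+O(\eps))g\,ds$ on $J$, we conclude, using symmetry, that
\begin{align}
\label{product}
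g\,\mu_s(dl)\,ds=(1+O(\eps))\,\mu(dl)\,\mu(ds)\qquad\text{on }\{s\in J\text{ or }l\in J\}.
\end{align}

\medskip\noindent
{\it Step 3: a differential inequality.} We write $\langle\cdot\rangle$ for integration with respect to $\mu$ or $\mu\otimes\mu$. Let $\rho=\eps^2d$. For $\delta\le y\le\eps\rho$ define
\begin{align*}
F(y)=\bigl\langle\arctan(B/y)-\arctan(A/y)\bigr\rangle,\qquad f(p)=\frac y{p^2+y^2},\qquad\tilde f(p)=\frac p{p^2+y^2}.
\end{align*}
Then $F(y)=\langle\int_A^Bf(p)\,dp\rangle\ge0$ and $F'(y)=\langle\tilde f(A)-\tilde f(B)\rangle$. We claim that
\begin{align}
\label{ode}
y|F'(y)|\lesssim\eps F(y)+\delta.
\end{align}
The reason is that the divided difference of $f$ factorizes:
\begin{align}
\label{factor}
D_f(p,q)=-f(p)\tilde f(q)-\tilde f(p)f(q).
\end{align}

By (\ref{mass}) and (\ref{crude}), and then by a dyadic summation,
\begin{align}
\label{mass2}
\mu\{|A|\le q\}+\mu\{|B|\le q\}\lesssim q+\delta\quad(q\ge0),\qquad\langle\omega(A)+\omega(B)\rangle\lesssim1,
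\end{align}
with $\omega$ as in Lemma \ref{lemma:dd}. Write $D_\varphi[A]$ for the function $(l,s)\mapsto D_\varphi(A(l),A(s))$. If $\varphi$ satisfies the condition of that lemma, then
\begin{align}
\label{compare}
\bigl\langle|D_\varphi[B]|\bigr\rangle\lesssim1,\qquad\bigl\langle|D_\varphi[A]-D_\varphi[B]|\bigr\rangle\lesssim F(y)/y.
\end{align}
For the second bound, change one argument at a time and use $\omega^2\le f/y$.

Fix a smooth $\chi$ with support in $[-1,1]$, equal to $1$ on $[-1/2,1/2]$, and put $\psi(p)=\chi(p/\rho)f(p)$. For $j\le3$, the $j$th derivatives of $\psi$ and $f-\psi$ are bounded by $Cy\omega^{2+j}$. Also $y\omega\le1$ everywhere, and $y\omega\le2\eps$ on the support of $f-\psi$. So (\ref{compare}) holds for $\varphi=\psi$ and for $\varphi=(f-\psi)/\eps$.

Outside $J$ we have $|B|\ge\eps d/C$, and hence $|A|,|B|>\rho$ by (\ref{crude}). Thus $D_\psi[A]$ and $D_\psi[B]$ vanish outside the set in (\ref{product}). Moreover, (\ref{score}) applies to the relevant translates of $\psi$ and gives
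\begin{align}
\label{score2}
P_0D_\psi[B]=0,\qquad\P_nD_\psi[A]=0.
\end{align}
We now pass to the product measure by (\ref{product}), replace $\psi$ by $f$, and use (\ref{factor}). Both replacement errors are bounded by (\ref{compare}), and we obtain
\begin{align*}
Mg\,P_0D_\psi[B]&=-\langle f(B)\rangle\langle\tilde f(B)\rangle+\tilde O(\eps),\\
Mg\,P_0\bigl(D_\psi[A]-D_\psi[B]\bigr)&=-\langle f(A)\rangle F'(y)-\langle f(A)-f(B)\rangle\langle\tilde f(B)\rangle+\tilde O(\eps F(y)/y).
\end{align*}
The interval $[x,x+y/g]\subset J$ has $\mu$-measure at least $y/2$, and $0\le A\le B\le2y$ on it. So $\langle f(A)\rangle$ and $\langle f(B)\rangle$ are at least $1/10$. The first line then gives $\langle\tilde f(B)\rangle=\tilde O(\eps)$. Since $|f'|\le f/y$, we have $|\langle f(A)-f(B)\rangle|\le F(y)/y$. The second line and (\ref{score2}) now give
\begin{align}
\label{ode2}
|F'(y)|\lesssim\eps F(y)/y+g\,\bigl|(\P_n-P_0)D_\psi[A]\bigr|.
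\end{align}

To bound the last term, let $I_p=[0,p)$ for $p>0$ and $I_p=(p,0)$ for $p<0$. As $A$ is monotone, $Q_{pq}=\{A\in I_p\}\times\{A\in I_q\}$ is a rectangle, and
\begin{align*}
D_\psi[A]=\iint{\rm sign}(pq)\,\partial_p\partial_qD_\psi(p,q)\,1_{Q_{pq}}\,dp\,dq.
\end{align*}
Only pairs with $\min(|p|,|q|)\le\rho$ contribute. For these, $P_0Q_{pq}\lesssim1/\{g\,\omega(p)\omega(q)\}$ by (\ref{product}) and (\ref{mass2}). So (\ref{rect}) and Lemma \ref{lemma:dd} yield
\begin{align*}
g\,\bigl|(\P_n-P_0)D_\psi[A]\bigr|\lesssim\delta\left(\int\omega^{3/2}\right)^2+\delta^2\left(\int\omega^2\right)^2\le C\delta/y.
\end{align*}
Together with (\ref{ode2}) this proves (\ref{ode}).

\medskip\noindent
{\it Step 4: conclusion.} Since $A$ and $B$ lie on the same side of zero and $f\le2y\omega^2$, (\ref{mass2}) gives $F(y)\le2y\langle\omega(A)+\omega(B)\rangle\lesssim y$. In particular, $F(\delta)\lesssim\delta$. Integrating (\ref{ode}), we get $\max F\lesssim\delta+\eps\max F$ on $[\delta,\eps\rho]$. Hence $F(\eps\rho)\lesssim\delta$.

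On the other hand, consider the half-line nearest to $x$. By (\ref{half}) its $\mu$-measure is at least $d/C$. On it $B-A=m$ and $|A|+|B|\lesssim d$, so $y/d^2\lesssim f$ on $[A,B]$. Hence $my/d\lesssim F(y)$. Taking $y=\eps\rho=\eps^3d$ gives $m\lesssim\eps^{-3}\delta$, as required.\qed

\subsection{Proof of Theorem \ref{th:main}}
\label{section:proof_main}
Let $\cH$ be the completion of $C_c^\infty(0,M_1)$ in the norm $\|v\|_\cH=(P_0\theta_v^2)^{1/2}$. Keeping only the observations with one endpoint outside $[0,M_1]$, we get from (\ref{half})
\begin{align}
\label{L2}
\|v\|_\cH^2\ge\frac1M\int_0^{M_1}v(s)^2\log\frac{M^2}{s(M_1-s)}\,ds\ge\frac{\log4}M\|v\|_2^2.
\end{align}
So $\cH$ is a Hilbert space of functions, and $P_0\theta_v=0$ on $\cH$ by continuity. If $\phi\in C_c^2(0,M_1)$, the integrand defining $\cL\phi$ is bounded. For bounded $v$ vanishing outside $[0,M_1]$, a shift of the variable then gives
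\begin{align}
\label{parts}
\frac1M\int_0^M\!\!\int\{v(s)-v(s-e)\}\,\theta_\phi(s-e,s)\,ds\,\frac{de}e=-\int v\,\cL\phi.
\end{align}
The left side is $P_0\theta_v\theta_\phi$. Accordingly, $\phi\in\cH$ is called a weak solution of (\ref{inteq}) if $P_0\theta_v\theta_\phi=-\int v(w)K_h'(w-t)\,dw$ for all $v\in C_c^\infty(0,M_1)$.

\begin{lemma}
\label{lemma:inteq}
Let $[t-h,t+h]\subset(0,M_1)$.
\begin{enumerate}
\item[(i)] Equation (\ref{inteq}) has a unique weak solution $\phi$, and $P_0\theta_\phi^2\le Ch^{-2}$.
\item[(ii)] Let $\phi(s)=\int_0^sb\,dG_0$, where $b\in L_2(G_0)$ has mean zero. If $\phi$ satisfies (\ref{inteq}) almost everywhere, with the integral improper at $e=0$, then $\phi$ is the weak solution.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $U=[t-h,t+h]$, and let $\bar v$ be the average of $v$ over $U$. Since $k$ is bounded,
\begin{align*}
\int_U(v-\bar v)^2=\frac1{4h}\int_U\int_U\{v(s)-v(l)\}^2\,dl\,ds\le Ch\|v\|_\cH^2.
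\end{align*}
As $\int K_h'=0$ and $\|K_h'\|_2\le Ch^{-3/2}$, the functional $v\mapsto-\int v(w)K_h'(w-t)\,dw$ has norm at most $C/h$ on $\cH$. Apply the Riesz representation theorem.

(ii) We have $\theta_\phi=E[b(W)\mid L,S]$, so $P_0\theta_\phi^2\le\int b^2\,dG_0$. Approximating $b$ by functions $v'/g_0$ with $v\in C_c^\infty(0,M_1)$ shows that $\phi\in\cH$. Identity (\ref{parts}) holds for $\phi$ if on both sides $e$ is restricted to $[\eta,M]$. So it suffices to show that the restricted version of $\cL\phi$ converges in $L_2$ on compact subsets of $(0,M_1)$ as $\eta\downarrow0$. On such a set the integrand is $\{\phi(w+e)-2\phi(w)+\phi(w-e)\}/\{g_0(w)e^2\}$, plus a term whose $L_2(dw)$-norm is at most $C\|\phi'\|_2<\infty$. Convergence now follows from Plancherel's theorem and
\begin{align}
\label{symbol}
\int_0^\infty2(1-\cos\xi e)\,e^{-2}\,de=\pi|\xi|.
\end{align}
\end{proof}

By Lemma \ref{lemma:inteq}, the variance in Theorem \ref{th:main} is $n^{-3/7}P_0\theta_{t,h_n}^2=O(n^{-1/7})$. So $\sigma^2$ exists and is zero. By integration by parts and Theorem \ref{th:sup}, with probability tending to one,
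\begin{align*}
n^{2/7}\left|\int K_{h_n}(t-y)\,d\bigl(\hat G_n-G_0\bigr)(y)\right|\le n^{2/7}h_n^{-1}\|K'\|_1\|\hat G_n-G_0\|_\infty\lesssim n^{-1/14}.
\end{align*}
This proves Theorem \ref{th:main}.\qed

\subsection{Proof of Theorem \ref{th:sharp}}
Write $h=h_n$. We first construct an explicit approximate solution of (\ref{inteq}), and then insert it in the score equation.

\medskip\noindent
{\it Step 1: the approximate solution.} Let $\tilde K$ be the Hilbert transform of $K$, whose Fourier transform is $-i\,{\rm sign}(\xi)\hat K(\xi)$. Put
\begin{align*}
\Phi(w)=\frac{Mg_0(t)}{\pi h}\,\tilde K\left(\frac{w-t}h\right).
\end{align*}
Like $K$, the function $\tilde K$ and its first three derivatives are square integrable. Hence
\begin{align}
\label{norms}
\|\Phi^{(j)}\|_2\le Ch^{-j-1/2}\quad(j\le3),\qquad\|\Phi^{(j)}\|_\infty\le Ch^{-j-1}\quad(j\le2).
\end{align}
By (\ref{symbol}),
\begin{align}
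\label{hilbert}
{\rm p.v.}\int_\R\frac{\Phi(s)-\Phi(w)}{(s-w)^2}\,ds=Mg_0(t)K_h'(w-t).
\end{align}
Fix $\zeta\in C_c^\infty(0,M_1)$, equal to $1$ near $t$, and put $\phi^*=\zeta\Phi$. Then
\begin{align*}
\cL\phi^*(w)=\Phi(w)\,\cL\zeta(w)+\frac1M\,{\rm p.v.}\int_{|s-w|\le M}\frac{\zeta(s)}{k(w,s)}\,\frac{\Phi(s)-\Phi(w)}{(s-w)^2}\,ds.
\end{align*}
Here $\cL\zeta$ is bounded. For $s$ in a compact subinterval of $(0,M_1)$, the function $k(w,s)$ is bounded below and Lipschitz in $s$, uniformly in $w\in(0,M_1)$. So $\zeta(s)/k(w,s)=\zeta(w)/g_0(w)+O(|s-w|)$. By (\ref{hilbert}), the residual $R(w)=\cL\phi^*(w)-K_h'(w-t)$ on $(0,M_1)$ therefore satisfies
\begin{align*}
|R(w)|\le C\left\{|\Phi(w)|+h|K_h'(w-t)|+\int_\R\frac{|\Phi(w+e)-\Phi(w)|}{|e|+e^2}\,de\right\}.
\end{align*}
Since $\|\Phi(\cdot+e)-\Phi\|_2\le Ch^{-1/2}\min(1,|e|/h)$, Minkowski's inequality gives $\|R\|_2\lesssim h^{-1/2}$.

Put $\theta^*=\theta_{\phi^*}$. By (\ref{parts}), $P_0\theta_v(\theta^*-\theta_{t,h})=-\int vR$ for $v\in C_c^\infty(0,M_1)$. So (\ref{L2}) gives
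\begin{align}
\label{close}
P_0(\theta^*-\theta_{t,h})^2\le C\|R\|_2^2\lesssim h^{-1}.
\end{align}
By (\ref{parts}) and Plancherel's theorem,
\begin{align*}
P_0(\theta^*)^2=-\int\Phi(w)K_h'(w-t)\,dw-\int\phi^*R=\tau^2h^{-2}+\tilde O(h^{-1}).
\end{align*}
Thus $h^2P_0\theta_{t,h}^2\to\tau^2$. Since $P_0\theta^*=0$ and $|\theta^*|\le Ch^{-2}=o(\sqrt n/h)$, Lindeberg's theorem shows that $\sqrt n\,h\,\P_n\theta^*$ tends to $N(0,\tau^2)$. By (\ref{close}), it differs by $o_p(1)$ from $\sqrt n\,h\,\P_n\theta_{t,h}$.

\medskip\noindent
{\it Step 2: linearization.} Let $\psi=\phi^*\circ G_0^{-1}$ on $(0,1)$, and $\psi=0$ elsewhere. This function also satisfies the bounds (\ref{norms}), and $\theta^*=D_\psi[G_0]$. Put $\hat\theta=D_\psi[\hat G_n]$ and $u=\hat G_n-G_0$. On the event (\ref{rect}) we have shown that $\|u\|_\infty\lesssim\delta$.

By (\ref{score}), $P_{\hat G_n}\hat\theta=\P_n\hat\theta=P_0\theta^*=0$. Integration by parts and (\ref{parts}) with $v=u$ therefore give
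\begin{align}
\int K_h(t-y)\,du(y)&=(P_{\hat G_n}-P_0)\theta^*+\int uR\nonumber\\
&=\P_n\theta^*+\int uR-(P_{\hat G_n}-P_0)(\hat\theta-\theta^*)+(\P_n-P_0)(\hat\theta-\theta^*).
\label{expansion}
\end{align}
It remains to show that the last three terms are $o(n^{-5/14})$.

The first of them is $\tilde O(\delta h^{-1/2})=\tilde O(n^{-3/7})$. For the second, $\int|u(s)-u(s-e)|\,ds\le C\min(e,\|u\|_\infty)$, so $P_{\hat G_n}-P_0$ has total variation $\tilde O(\delta)$. As $|\hat\theta-\theta^*|\le\|\psi''\|_\infty\|u\|_\infty$, this term is $\tilde O(\delta^2h^{-3})=\tilde O(n^{-4/7})$.

For the third, put $N(p)=\int|\partial_p\partial_qD_\psi(p,q)|\,dq$. By (\ref{mixed}) and Minkowski's inequality,
\begin{align*}
\|N\|_2\le\int_\R\min\bigl(\|\psi'''\|_2,\,4\|\psi'\|_2/e^2\bigr)\,de\le Ch^{-5/2}.
\end{align*}
In the same way $\|N\|_1<\infty$, so for every distribution function $G$,
\begin{align*}
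D_\psi[G]=\iint\partial_p\partial_qD_\psi(p,q)\,1_{\{G\le p\}\times\{G\le q\}}\,dp\,dq.
\end{align*}
The sets $\{\hat G_n\le p\}$ and $\{G_0\le p\}$ differ by an interval, which is empty if $p\notin[0,1]$. Its length $\lambda(p)$ satisfies $\int\lambda=\|u\|_1\lesssim\delta$. The indicators in the last display for $G=\hat G_n$ and $G=G_0$ differ by a signed sum of the indicators of two rectangles, of probability at most $C\lambda(p)$ and $C\lambda(q)$. So (\ref{rect}) and the Cauchy--Schwarz inequality give
\begin{align*}
|(\P_n-P_0)(\hat\theta-\theta^*)|\le C\delta\int_0^1N(p)\bigl\{\sqrt{\lambda(p)}+\delta\bigr\}\,dp\lesssim\delta^{3/2}h^{-5/2}\lesssim n^{-11/28}.
\end{align*}
Hence (\ref{expansion}) equals $\P_n\theta^*+o_p(n^{-5/14})$, and the theorem follows from Step 1.\qed

\end{document}
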